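# Integer Faces of the PESP Polytope: Flipping Arcs Suffices up to Dimension Three and on Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lindner and Liebchen proved that the flip polytope of the Periodic Event Scheduling Problem (PESP) has every vertex of the PESP polytope as a vertex. We extend this to *integer faces*, i.e., faces on which the modulo parameters are constant and integral. The two polytopes have the same integer faces of dimension at most three on every network, and the same integer faces of all dimensions on planar networks. Both results are sharp: there is a counterexample in dimension four, and one on every non-planar network. For faces that are not integer, the statement already fails for edges. We also construct, for each fixed $k$, a linear program of polynomial size that preserves all integer faces of dimension at most $k$ on every network. For vertices, $O(m\log T)$ variables and constraints suffice, where $m$ is the number of arcs and $T$ is the period. Unless P = NP, no linear program constructible in polynomial time preserves the integer faces of all dimensions.

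**Keywords and phrases** Periodic timetabling, flip inequalities, split closure, planar graphs, extended formulations

## 1 Introduction

Many public transport timetables repeat after a fixed period. The standard model for optimizing them is the *Periodic Event Scheduling Problem* (PESP) of Serafini and Ukovich [11]. Its natural linear relaxation $P_{\mathrm{LP}}$ is just a box, so exact methods depend on knowing more about the convex hull $P_{\mathrm{IP}}$ of the feasible solutions.

The classical cutting planes are Odijk's cycle inequalities [10] and Nachtigall's change-cycle inequalities [9]. Lindner and Liebchen [7] unified them as *flip inequalities*, which define a polytope $P_{\mathrm{flip}}$ between $P_{\mathrm{IP}}$ and $P_{\mathrm{LP}}$. Their main theorem identifies the vertices of $P_{\mathrm{IP}}$ with the integer vertices of $P_{\mathrm{flip}}$. They also showed that the polytopes are equal on cactus graphs, but can differ at cyclomatic number two. Lindner and Masing [8] later proved that $P_{\mathrm{flip}}$ is the split closure of $P_{\mathrm{LP}}$, and that finding a maximally violated flip inequality is weakly NP-hard.

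The feasible set of PESP is a disjoint union of polytopes, one for each value of the modulo parameters. Bortoletto, Lindner and Masing [2] studied these pieces as polytropes. The faces of $P_{\mathrm{IP}}$ that lie in a single piece are the higher-dimensional counterparts of its vertices, and we call them *integer faces*. To our knowledge, it was not known beyond vertices and cactus graphs whether $P_{\mathrm{flip}}$ preserves them. A related question, on the low-dimensional faces shared by the cut and metric polytopes, was treated by Deza, Laurent and Poljak [5].

We strengthen the theorem of [7] in two directions.

- **Higher dimensions, with the same inequalities.** $P_{\mathrm{flip}}$ preserves all integer faces of dimension at most three, and all integer faces if the network is planar (Theorem 10). Three cannot be replaced by four, and the planar networks are exactly those for which the second statement holds for all periods and bounds (Theorem 13).
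- **Every fixed dimension, with polynomial size.** For fixed $k$, a linear program of size polynomial in $m$ and $\log T$ preserves all integer faces of dimension at most $k$ (Theorem 15). For $k=0$, this gives the conclusion of [7] with size $O(m\log T)$. Some bound on the dimension is necessary unless P = NP (Theorem 18).

The hardness result rests on work of Cereceda, van den Heuvel and Johnson [4] on 3-colourings, where the planar case is likewise tractable.

Section 2 collects the polyhedral background. Section 3 treats the flip polytope and gives the counterexamples. Section 4 constructs the compact relaxations, and Section 5 concludes.

## 2 Polyhedral Basics

### 2.1 Instances and Polytopes

An instance consists of a weakly connected digraph $G=(V,A)$ with $n$ vertices and $m\ge1$ arcs, an integer period $T\ge2$, and bounds $\ell,u\in\mathbb Z^A$ with $0\le u-\ell<T$. Parallel arcs are allowed, and the objective plays no role here. Adding a multiple of $T$ to both bounds of an arc only translates the polytopes below. We therefore allow negative bounds in examples, and otherwise assume $0\le\ell<T$. We write $[\cdot]_T$ for the residue in $[0,T)$.

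An *oriented cycle* is a circulation $\gamma\in\{-1,0,1\}^A$. Let $\Gamma$ be the matrix whose rows are the $\mu=m-n+1$ fundamental cycles of a spanning tree. We use the tension $x$ as the only coordinate. The slack $y=x-\ell$ and the modulo parameters $z=\Gamma x/T$ used in [7] are affine functions of $x$.

▶ **Definition 1.** *Put*
$$P_{\mathrm{LP}}:=\{x\in\mathbb R^A\mid \ell\le x\le u\},\qquad X:=\{x\in P_{\mathrm{LP}}\mid \Gamma x\in T\mathbb Z^\mu\},\qquad P_{\mathrm{IP}}:=\operatorname{conv}X.$$
*A* relaxation *is a polytope $P$ with $P_{\mathrm{IP}}\subseteq P\subseteq P_{\mathrm{LP}}$.*

A point $x\in P_{\mathrm{LP}}$ lies in $X$ if and only if there is a *timetable* $\pi\in[0,T)^V$ with $x_a\equiv\pi_j-\pi_i \pmod T$ for all $a=(i,j)$. In that case $x_a=\ell_a+[\pi_j-\pi_i-\ell_a]_T$. The pieces $X_z:=\{x\in P_{\mathrm{LP}}\mid\Gamma x=Tz\}$, $z\in\mathbb Z^\mu$, have integral vertices by total unimodularity. Hence $P_{\mathrm{IP}}$ is the integer hull considered in [7].

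### 2.2 Tight Arcs and Integer Faces

▶ **Definition 2.** *An arc $a$ is* tight *at $x\in P_{\mathrm{LP}}$ if $x_a\in\{\ell_a,u_a\}$. The graph $G_x$ arises from $G$ by contracting all tight arcs and keeping all other arcs, including those that become loops or parallel. The* order *of $x$ is $\operatorname{ord}(x):=|V(G_x)|-1$.*

The points of order 0 are the spanning tree solutions of [7, 9]. Put
$$N(x):=\{v\in\mathbb R^A\mid v_a=0\text{ for all arcs }a\text{ tight at }x\},\qquad L(x):=N(x)\cap\ker\Gamma .$$
The space $L(x)$ consists of the potential differences of $G_x$, so $\dim L(x)=\operatorname{ord}(x)$.

We regard circulations of $G_x$ as vectors in $N(x)$. An integer circulation of $G$ restricts to one of $G_x$, and the latter is a sum of simple oriented cycles without cancellation. Conversely, each simple cycle of $G_x$ extends by tight arcs to a simple cycle of $G$.

▶ **Definition 3.** *An* integer face *of a relaxation $P$ is a non-empty face, possibly $P$ itself, that is contained in $X$. Equivalently, $z$ is constant and integral on it.*

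For $x\in P$, let
$$\operatorname{lin}(P,x):=\{v\mid x\pm\varepsilon v\in P\text{ for some }\varepsilon>0\}.$$
This is the direction space of the smallest face of $P$ containing $x$. It is also the lineality space of the cone of feasible directions at $x$.

▶ **Lemma 4.** *Let $P$ be a relaxation.*

*(a) For $x\in X$ we have $L(x)\subseteq\operatorname{lin}(P_{\mathrm{IP}},x)\subseteq\operatorname{lin}(P,x)\subseteq N(x)$. The smallest face of $P$ containing $x$ is an integer face if and only if $\operatorname{lin}(P,x)=L(x)$. Its dimension is then $\operatorname{ord}(x)$.*

*(b) Every integer face of $P$ is a face of $P_{\mathrm{IP}}$.*

*(c) An integer face of $P_{\mathrm{IP}}$ with relative interior point $x$ is a face of $P$ if and only if $\operatorname{lin}(P,x)=\operatorname{lin}(P_{\mathrm{IP}},x)$.*

The proof is in the appendix.

### 2.3 Known Results on Flip Inequalities

Fix an oriented cycle $\gamma$ and a set $F\subseteq A$. Let $q_a:=u_a$ for $a\in F$ and $q_a:=\ell_a$ otherwise, and put $\alpha:=[-\gamma^tq]_T$. Let $A^+$ consist of the forward arcs of $\gamma$ outside $F$ and the backward arcs of $\gamma$ in $F$. Let $A^-$ consist of the other arcs of $\gamma$. The functions
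$$U(x):=\sum_{a\in A^+}|x_a-q_a|,\qquad W(x):=\sum_{a\in A^-}|x_a-q_a|$$
are affine on $P_{\mathrm{LP}}$, and $U(x)-W(x)=\gamma^t(x-q)$. The *flip inequality* [7, Corollary 10] is
$$(T-\alpha)\,U(x)+\alpha\,W(x)\ \ge\ \alpha(T-\alpha).\tag{1}$$
It holds for every $x\in P_{\mathrm{LP}}$ with $\gamma^tx\in T\mathbb Z$. Indeed, then $U(x)-W(x)\equiv\alpha \pmod T$, so
$$U(x)\ge W(x)+\alpha\qquad\text{or}\qquad W(x)\ge U(x)+T-\alpha.\tag{2}$$
The *flip polytope* $P_{\mathrm{flip}}$ is the set of points of $P_{\mathrm{LP}}$ that satisfy (1) for all $\gamma$ and $F$. The main theorem of [7] can be stated as follows.

▶ **Theorem 5** ([7, Theorem 15])**.** *$P_{\mathrm{IP}}$ and $P_{\mathrm{flip}}$ have the same integer faces of dimension 0.*

## 3 Integer Faces of the Flip Polytope

### 3.1 Short Cycles

▶ **Definition 6.** *Let $x\in X$. The* reserve *of an oriented cycle $\gamma$ of $G_x$ is*
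$$r(\gamma):=\sum_{a:\,\gamma_a=1}(u_a-x_a)+\sum_{a:\,\gamma_a=-1}(x_a-\ell_a).$$
*A simple oriented cycle $\gamma$ of $G_x$ is* short *if $r(\gamma)<T$.*

Loops and cycles on two arcs count as simple. The reserve is additive over sums without cancellation, so every oriented cycle of reserve less than $T$ is a sum of short cycles.

▶ **Lemma 7.** *For every $x\in X$,*
$$\operatorname{lin}(P_{\mathrm{flip}},x)=\{v\in N(x)\mid\gamma^tv=0\text{ for all short cycles }\gamma\text{ of }G_x\}.$$

**Proof.** Let $v\in\operatorname{lin}(P_{\mathrm{flip}},x)$, so that $v\in N(x)$. Let $\gamma$ be short, and extend it by tight arcs to a cycle $\hat\gamma$ of $G$. Choose $F$ such that $q_a=x_a$ on tight arcs, $q_a=u_a$ if $\gamma_a=1$, and $q_a=\ell_a$ if $\gamma_a=-1$. Then $\hat\gamma^tq=\hat\gamma^tx+r(\gamma)$ and $0<r(\gamma)<T$, whence $\alpha=T-r(\gamma)$. At $x+\varepsilon v$ we have $U=0$ and $W=r(\gamma)-\varepsilon\gamma^tv$. So (1) for $(\hat\gamma,F)$ says $\varepsilon\gamma^tv\le0$. This holds for small $\varepsilon$ of both signs, and thus $\gamma^tv=0$.

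Conversely, let $v\in N(x)$ be orthogonal to all short cycles. The points $x\pm\varepsilon v$ lie in $P_{\mathrm{LP}}$ for small $\varepsilon$, and flip inequalities with $\alpha=0$ hold on all of $P_{\mathrm{LP}}$. It therefore suffices to consider an inequality (1) with $\alpha>0$ that holds with equality at $x$, and to show that $U$ and $W$ are constant in direction $v$. Let $\gamma'$ be the restriction of its cycle $\gamma$ to $G_x$. By (2), equality leaves two cases.

- $U(x)=0$ and $W(x)=T-\alpha$. All arcs of $A^+$ are tight, so $U$ is constant in direction $v$. All arcs of $\gamma'$ lie in $A^-$, so $r(\gamma')\le W(x)<T$.
- $W(x)=0$ and $U(x)=\alpha$. Symmetrically, $W$ is constant in direction $v$, and $r(-\gamma')\le U(x)<T$.

In both cases $\gamma'$ or $-\gamma'$ is a sum of short cycles, so $\gamma^tv=\gamma'^{\,t}v=0$. Hence $U-W$ is constant in direction $v$ as well, and so are both $U$ and $W$. ◀

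For example, suppose that $\operatorname{ord}(x)\le1$. A simple cycle of $G_x$ then has at most two arcs, so $r(\gamma)+r(-\gamma)<2T$ and one of its orientations is short. Lemma 7 gives $\operatorname{lin}(P_{\mathrm{flip}},x)=L(x)$. Thus every vertex and every edge of every piece $X_z$ is an integer face of both $P_{\mathrm{flip}}$ and $P_{\mathrm{IP}}$. From dimension two on, a face of $X_z$ need not be a face of $P_{\mathrm{IP}}$; the central hexagon in [7, Figure 4] is an example.

### 3.2 Planar Contractions

We now show that, in the planar case, every direction left open by the short cycles is generated by feasible timetables. The proof uses Tutte's duality between tensions and flows [13] and the following lemma. Its first step is the uncrossing of cuts familiar from Gomory and Hu [6].

▶ **Lemma 8.** *Let $R$ be a finite set and let $f:2^R\to\mathbb R$ be submodular with $f(R)<T$. Call $S\subseteq R$* light *if $f(S)<T$. Write $s\sim s'$ if no light set contains exactly one of $s$ and $s'$. Then the incidence vector of each class of $\sim$ is a linear combination of incidence vectors of light sets.*

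**Proof.** Let $\mathcal A$ be the span of the vectors $\chi_S$ with $S$ light. If $S$ and $S'$ are light, then
$$f(S\cap S')+f(S\cup S')\le f(S)+f(S')<2T,$$
so $S\cap S'$ or $S\cup S'$ is light. In either case the coordinatewise product
$$\chi_S\chi_{S'}=\chi_{S\cap S'}=\chi_S+\chi_{S'}-\chi_{S\cup S'}$$
lies in $\mathcal A$. By bilinearity, $\mathcal A$ is closed under products. It also contains $\chi_R$. The incidence vector of the class of $s$ is the product, over all light $S$, of $\chi_S$ if $s\in S$ and of $\chi_R-\chi_S$ otherwise. ◀

▶ **Theorem 9.** *Let $x\in X$ be such that $G_x$ is planar. Then $\operatorname{lin}(P_{\mathrm{flip}},x)=\operatorname{lin}(P_{\mathrm{IP}},x)$. That is, the smallest faces of the two polytopes containing $x$ have the same affine hull.*

**Proof.** Embed $G_x$ in the sphere and let $R$ be the set of regions. Let $\lambda(a)$ and $\rho(a)$ be the regions to the left and right of an arc $a$ of $G_x$. For $S\subseteq R$, define
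$$(\partial S)_a:=\chi_S(\lambda(a))-\chi_S(\rho(a)).$$
This is an oriented cycle of $G_x$, possibly zero or non-simple, since it is the sum of the boundary walks of the regions in $S$. Every simple oriented cycle equals $\partial S$ for the set $S$ of regions on its left side.

Form a network on $R$ with two arcs for each arc $a$ of $G_x$: one from $\lambda(a)$ to $\rho(a)$ of capacity $u_a-x_a$, and a reverse arc of capacity $x_a-\ell_a$. The capacity of the cut leaving $S$ is $f(S):=r(\partial S)$. Thus $f$ is submodular and $f(R)=0$. We use the terminology of Lemma 8 for this $f$.

For $v\in N(x)$, define $b(v)\in\mathbb R^R$ by $b(v)_s:=(\partial\{s\})^tv$. This is the net outflow at $s$ when $v_a$ is read as a net flow from $\lambda(a)$ to $\rho(a)$. We have
$$(\partial S)^tv=\chi_S^t\,b(v)\qquad\text{for all }S\subseteq R.\tag{3}$$
Each row of $\Gamma$ restricts to a sum of cycles $\partial S$. Hence $b(v)\in T\mathbb Z^R$ implies $\Gamma v\in T\mathbb Z^\mu$, and $b(v)=0$ implies $v\in L(x)$.

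*Step 1: Equivalent regions yield directions of $P_{\mathrm{IP}}$.* Let $s\sim s'$ with $s\neq s'$. Every cut from $s$ to $s'$ has capacity at least $T$. By the max-flow min-cut theorem, there is $v^{ss'}\in N(x)$ with
$$\ell\le x+v^{ss'}\le u\qquad\text{and}\qquad b(v^{ss'})=T(\chi_{\{s\}}-\chi_{\{s'\}}).$$
So $x+v^{ss'}\in X$, and likewise $x+v^{s's}\in X$. The vector $w:=v^{ss'}+v^{s's}$ satisfies $b(w)=0$, so $w\in L(x)$. The cone of feasible directions of $P_{\mathrm{IP}}$ at $x$ therefore contains $v^{ss'}$, $v^{s's}$ and $-w$. It then also contains $v^{s's}-w=-v^{ss'}$. Hence $v^{ss'}\in\operatorname{lin}(P_{\mathrm{IP}},x)$.

*Step 2: These directions suffice.* Let $v\in\operatorname{lin}(P_{\mathrm{flip}},x)$. If $S$ is light, then $\partial S$ is a sum of short cycles, so $\chi_S^tb(v)=0$ by Lemma 7 and (3). By Lemma 8, the entries of $b(v)$ sum to zero on each class of $\sim$. Therefore $b(v)$ is a linear combination of the vectors $b(v^{ss'})$ from Step 1. Subtracting the corresponding combination of the $v^{ss'}$ from $v$ leaves a vector in $\ker b\subseteq L(x)$. Thus $v\in\operatorname{lin}(P_{\mathrm{IP}},x)$.

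The reverse inclusion is part of Lemma 4(a). ◀

This gives our extension of Theorem 5.

▶ **Theorem 10.** *For every PESP instance, $P_{\mathrm{IP}}$ and $P_{\mathrm{flip}}$ have the same integer faces of dimension at most three. If $G$ has no $K_5$ minor, this holds up to dimension four. If $G$ is planar, it holds in all dimensions.*

**Proof.** Integer faces of $P_{\mathrm{flip}}$ are faces of $P_{\mathrm{IP}}$ by Lemma 4(b). Conversely, let $x$ be a relative interior point of an integer face of $P_{\mathrm{IP}}$ of dimension $d$. By Lemma 4(a), the minor $G_x$ of $G$ has $d+1$ vertices. It is planar in each of the three cases, because the only non-planar simple graph on at most five vertices is $K_5$. Now apply Theorem 9 and Lemma 4(c). ◀

### 3.3 Examples and Sharpness

In the first two examples each edge has a *width* $c$. It is oriented arbitrarily and gets the bounds $[-c,c]$, and we write $x_{ji}:=-x_{ij}$. The point $0\in X$ is the centre of symmetry of $P_{\mathrm{IP}}$, and thus a relative interior point. At $0$, the reserve of a cycle is its total width. Every $x\in X$ sums to zero along each short cycle, since this sum is a multiple of $T$ of absolute value less than $T$.

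Both examples come from Möbius strips. Winding arguments on non-orientable surfaces are known from graph colouring, e.g., from Youngs [16].

▶ **Example 11** ($K_5$)**.** Let $V=\mathbb Z_5$ and $T=8$. The edges $\{i,i+1\}$ have width 2, and the edges $\{i,i+2\}$ have width 3. The short cycles are the triangles $(i,i+1,i+2)$, of width 7. All other triangles and all longer cycles have width at least 8.

Every $x\in X$ satisfies $x_{i,i+2}=x_{i,i+1}+x_{i+1,i+2}$. Consequently,
$$2\,\Big|\sum_i x_{i,i+1}\Big|=\Big|\sum_i x_{i,i+2}\Big|\le15.$$
The sum along the pentagon is a multiple of 8, so it vanishes. The pentagon and the five short triangles span the cycle space. Thus $P_{\mathrm{IP}}=X_0$ is an integer face, of dimension 4.

The vector with $v_{i,i+1}=1$ and $v_{i,i+2}=2$ is orthogonal to all short cycles, but not to the pentagon. By Lemmas 7 and 4, $X_0$ is not a face of $P_{\mathrm{flip}}$.

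▶ **Example 12** ($K_{3,3}$ and its supergraphs on six vertices)**.** Let $V=\mathbb Z_6$ and $T=7$. The edges $\{i,i+1\}$ of width 2 and $\{i,i+3\}$ of width 1 form $K_{3,3}$. Add any subset of the edges $\{i,i+2\}$, with width 3.

The edges of width 1 form a matching, and the edges of width 2 contain no triangle. So the short cycles are the squares $(i,i+1,i+4,i+3)$ and, where present, the triangles $(i,i+1,i+3)$ and $(i,i+2,i+3)$.

For $x\in X$, let $h_i\in7\mathbb Z$ be the sum along the cycle $(i,i+1,i+2,i+3)$. The difference $h_i-h_{i+1}$ is the sum along a short square, so all $h_i$ are equal. The sum along the hexagon is $h_0+h_3=2h_0$ and has absolute value at most 12. Hence it vanishes, as do all $h_i$. These cycles span the cycle space of $K_{3,3}$, and each added edge forms a short triangle with two edges of $K_{3,3}$. Thus $P_{\mathrm{IP}}=X_0$ is an integer face, of dimension 5.

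The vector with $v_{i,i+1}=1$, $v_{i,i+2}=-1$ and $v_{i,i+3}=0$ is orthogonal to all short cycles, but not to the hexagon. Again $X_0$ is not a face of $P_{\mathrm{flip}}$.

▶ **Theorem 13.** *Let $G$ be a weakly connected digraph. The polytopes $P_{\mathrm{IP}}$ and $P_{\mathrm{flip}}$ have the same integer faces for all $T,\ell,u$ if and only if $G$ is planar. They have the same integer faces of dimension at most four for all $T,\ell,u$ if and only if $G$ has no $K_5$ minor.*

**Proof.** Sufficiency is Theorem 10. By Wagner's theorem [15], a non-planar $G$ has a $K_5$ or $K_{3,3}$ minor. Choose $K_5$ if possible. Since $G$ is connected, the branch sets can be enlarged to a partition of $V$ into connected sets. The simple graph on the parts is that of Example 11 or one of those of Example 12.

Take $T$ from the example. Give arcs inside a part the bounds $[0,0]$, and give arcs between parts the bounds of the corresponding edge. At $x=0$, the contraction $G_x$ is the example graph with some edges multiplied. Two parallel arcs form a short cycle, as their total width is at most 6. So every point of $X$ agrees on parallel arcs up to orientation, and the argument of the example gives $P_{\mathrm{IP}}=X_0$, of dimension 4 or 5.

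Copy the vector $v$ of the example to the parallel arcs, and extend it by zero inside the parts. It is orthogonal to all short cycles but does not lie in $L(0)$. Hence $X_0$ is not a face of $P_{\mathrm{flip}}$. ◀

The restriction to integer faces is also necessary, even for edges and planar networks.

▶ **Example 14** (An edge that is not preserved)**.** Let $T=5$. Take the arcs $a=(1,2)$, $b=(2,3)$, $c=(3,1)$, $d=(1,3)$ with bounds $[0,4]$, $[-3,1]$, $[0,3]$, $[-1,3]$. The segment from $(0,0,0,0)$ to $(1,1,3,2)$ is an edge of $P_{\mathrm{IP}}$, but not a face of $P_{\mathrm{flip}}$. The verification is in the appendix.

## 4 Preserving Integer Faces with Compact Relaxations

Flip inequalities can miss integer faces of dimension four, and finding a maximally violated one is NP-hard [8]. Additional variables overcome both obstacles in every fixed dimension.

▶ **Theorem 15.** *For every PESP instance and every $k\ge0$, there is a relaxation $Q_k$ such that*

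*(a) every point of $Q_k$ of order at most $k$ lies in $P_{\mathrm{IP}}$, and*

*(b) $Q_k$ and $P_{\mathrm{IP}}$ have the same integer faces of dimension at most $k$.*

*It is an affine image of a polytope with $O(m\log T)$ variables and constraints if $k=0$, and with $(m+\log T)^{O(k)}$ variables and constraints if $k\ge1$. For fixed $k$, this description can be computed in polynomial time.*

### 4.1 Spanning Tree Solutions

We use Valiant's translation of Boolean circuits into linear inequalities [14]; see also [1, Section 3]. A NAND gate with inputs $g',g''$ gets a variable $g\in[0,1]$ subject to
$$g\ge1-g',\qquad g\ge1-g'',\qquad g\le2-g'-g''.$$
If the inputs of a circuit are 0/1, these inequalities force each gate to its Boolean value.

Fix a root $o\in V$ and put $\kappa:=\lceil\log_2T\rceil$. For $\beta\in[0,1]^\kappa$, write $\langle\beta\rangle:=\sum_{h=0}^{\kappa-1}2^h\beta_h$.

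A *link* $e$ consists of an arc $a$, a bound $q\in\{\ell_a,u_a\}$, and a direction in which $a$ is traversed. Its *shift* $d_e$ is $q$ for the forward direction and $-q$ otherwise. Its *gap* is $s_e:=|x_a-q|$, which is affine on $P_{\mathrm{LP}}$. There are at most $4m$ links.

The polytope $Y_0$ has the following variables, all in $[0,1]$, and the following constraints.

1. Each vertex $i$ has a vector $\beta_i\in[0,1]^\kappa$, with $\beta_o=0$.
2. Each arc $a=(i,j)$ has a circuit whose output $\eta_a$ is the binary code of $[\langle\beta_j\rangle-\langle\beta_i\rangle-\ell_a]_T$. We put $x_a:=\ell_a+\langle\eta_a\rangle$ and require $\ell_a\le x_a\le u_a$.
3. Each link $e$ from $i$ to $j$ has a circuit whose output $\sigma_e$ is the binary code of $[\langle\beta_i\rangle+d_e]_T$. We require $-s_e\le\beta_{j,h}-\sigma_{e,h}\le s_e$ for all $h$.

The circuits need only be correct on codes of $0,\dots,T-1$. Each performs a constant number of additions and comparisons, so it has $O(\kappa)$ gates. Hence $Y_0$ has $O(m\log T)$ variables and constraints.

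The polytope $Y$ has two further groups of variables in $[0,1]$.

4. Each link $e$ with arc $a$ has a circuit with input $\eta_a$ whose output $\tau_e$ is 1 if $s_e=0$ and 0 otherwise. We require $s_e\le T(1-\tau_e)$.
5. For each vertex $j\ne o$, variables $\varphi^j_e\le\tau_e$ form a unit flow from $o$ to $j$ on the links.

So $Y$ has $O(m(n+\log T))$ variables and constraints. For an integral $x\in X$, the *intended values* of $\eta$ and $\tau$ are the binary codes of the slacks $x_a-\ell_a$ and the indicators of $s_e=0$.

▶ **Lemma 16.** *The following holds for both $Y_0$ and $Y$. Every vertex of $P_{\mathrm{IP}}$ is the image $x$ of a 0/1 point. Conversely, if the image $x$ of an arbitrary point has order 0, then $x$ is an integral point of $X$, and $\eta$ and (in $Y$) $\tau$ have their intended values.*

**Proof.** A vertex of $P_{\mathrm{IP}}$ is integral, and has order 0 by Lemma 4(a). Let $\beta$ encode its timetable with $\pi_o=0$, and evaluate all circuits. Each gap is either 0 or at least 1, so the inequalities in item 3 hold. Those in item 4 hold since $s_e<T$. Route each flow along a path of links with gap 0.

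Conversely, suppose that $x$ has order 0. Then each vertex is reachable from $o$ along links with gap 0. Consider such a link $e$ from $i$ to $j$. If $\beta_i$ is the code of a number in $\{0,\dots,T-1\}$, then so is $\sigma_e$, and item 3 forces $\beta_j=\sigma_e$. Starting from $\beta_o=0$, it follows that $\beta$ encodes a timetable $\pi$. All gates now take their Boolean values. In particular, $x_a=\ell_a+[\pi_j-\pi_i-\ell_a]_T\le u_a$ for all $a=(i,j)$. ◀

Let $Q_0$ be the image of $Y_0$. Lemma 16 shows that $Q_0$ is a relaxation satisfying Theorem 15(a).

### 4.2 Higher Orders

We apply the Sherali–Adams construction [12] to $Y$. Polynomials are reduced by $\xi^2=\xi$ for each variable $\xi$. A *literal* is $\xi$ or $1-\xi$.

A *functional of level $t$* is a linear map $E$ from polynomials of degree at most $t+1$ to $\mathbb R$ such that $E[1]=1$ and $E[gp]\ge0$. Here $p$ ranges over the products of at most $t$ literals, and $g\ge0$ ranges over the constraints of $Y$. The variable bounds count as constraints, and an equation counts as two inequalities. Applying $E$ to the variables gives a point of $Y$. We need two standard facts.

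**(E1)** If $g\ge0$ is a constraint with $E[g]=0$, then $E[gp]=0$ for all $p$ of degree at most $t$. Indeed, for a monomial $p$, both $p$ and $1-p$ are sums of products of at most $t$ literals, so $0\le E[gp]\le E[g]$.

**(E2)** If $t\ge1$ and $E[\xi]>0$, then $E_\xi[p]:=E[\xi p]/E[\xi]$ is a functional of level $t-1$ with $E_\xi[\xi]=1$. By (E1), every constraint with $E[g]=0$ also has $E_\xi[g]=0$.

For $k\ge1$, put
$$Q_k:=\{E[x]\mid E\text{ is a functional of level }2k\}.$$
Evaluation at a 0/1 point of $Y$ is such a functional. So $Q_k$ is a relaxation by Lemma 16, and it has the size claimed in Theorem 15.

Fix $x^*\in Q_k$ of order at most $k$. Let $Z$ be the set of points of $X$ of order 0 that agree with $x^*$ on all arcs tight at $x^*$. This is a finite set of integral points. For $v\in Z$ and a polynomial $p$ in $\eta$ and $\tau$, let $p(v)$ be its value at the intended values for $v$. We first represent $x^*$ as a signed combination of $Z$.

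▶ **Lemma 17.** *Let $0\le h\le k$, and let $E$ have level $k+h$. Suppose that $E[x]$ has order at most $h$ and agrees with $x^*$ on all arcs tight at $x^*$. Then there are reals $c_v$ such that*
$$E[p]=\sum_{v\in Z}c_v\,p(v)$$
*for all polynomials $p$ in $\eta$ and $\tau$ of degree at most $k$.*

**Proof.** We use induction on $h$. Suppose first that $v:=E[x]$ has order 0, which includes the case $h=0$. By Lemma 16, $v\in Z$, and $E$ gives each variable in $\eta$ and $\tau$ its intended 0/1 value. Applying (E1) to the variable bounds, we can replace the factors of a monomial by these values one at a time. Thus $E[p]=p(v)$.

Otherwise, let $C\subsetneq V$ be the component of $o$ in the graph of arcs tight at $E[x]$, and pick $j\notin C$. The flow equations for $\varphi^j$ sum over $C$ to
$$\sum_{e\text{ leaves }C}\varphi^j_e-\sum_{e\text{ enters }C}\varphi^j_e=1.$$
By (E1), we may multiply this equation by $p$ and apply $E$:
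$$E[p]=\sum_{e\text{ leaves }C}E[\varphi^j_e\,p]-\sum_{e\text{ enters }C}E[\varphi^j_e\,p].$$
Terms with $E[\varphi^j_e]=0$ vanish by (E1). Each other term equals $E[\varphi^j_e]\,E'[p]$, where $E':=E_{\varphi^j_e}$ has level $k+h-1$.

By (E2), all arcs tight at $E[x]$ stay at the same bounds in $E'[x]$. Moreover, $E'[\varphi^j_e]=1$ forces $E'[\tau_e]=1$ and hence $E'[s_e]=0$. The arc of $e$ joins $C$ to another component, so $E'[x]$ has order at most $h-1$. Apply the induction hypothesis to each $E'$ and add the results. ◀

**Proof of Theorem 15.** For (a), only $k\ge1$ remains. Write $x^*=E[x]$ with $E$ of level $2k$, and apply Lemma 17 with $h=k$. Taking $p=1$ and $p=x_a$ gives
$$\sum_{v\in Z}c_v=1,\qquad x^*=\sum_{v\in Z}c_v\,v.$$
It remains to show that $c_v\ge0$. The arcs tight at $v\in Z$ connect $G$, and those tight at $x^*$ leave at most $k+1$ components. So we can choose at most $k$ links with gap 0 at $v$ whose arcs connect these components. Let $p_v$ be the product of their variables $\tau_e$. Then $p_v(v)=1$.

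If $v'\in Z$ satisfies $p_v(v')\neq0$, then $v'$ agrees with $v$ on a connected spanning subgraph. Their timetables with $\pi_o=0$ are then equal, so $v'=v$. Therefore $c_v=E[p_v]\ge0$, and $x^*\in P_{\mathrm{IP}}$.

For (b), let $x$ be a relative interior point of an integer face of $P_{\mathrm{IP}}$ of dimension at most $k$. Then $\operatorname{ord}(x)\le k$ by Lemma 4(a). If $x\pm\varepsilon w\in Q_k$, then $w\in N(x)$. Both points thus have order at most $k$, and they lie in $P_{\mathrm{IP}}$ by (a). Hence $\operatorname{lin}(Q_k,x)=\operatorname{lin}(P_{\mathrm{IP}},x)$, and Lemma 4(b),(c) finish the proof. ◀

### 4.3 Unbounded Dimension

▶ **Theorem 18.** *Unless P = NP, no polynomial-time algorithm computes, for every PESP instance with $T=3$, a linear extended formulation of a relaxation $Q$ that has all integer faces of $P_{\mathrm{IP}}$ as faces.*

**Proof.** Deciding whether a bipartite graph is *3-mixing* is coNP-complete [4]. By [4], see also [3, Theorem 2.5], this property is equivalent to the following one: for every proper colouring $\pi:V\to\{0,1,2\}$ and every cycle $(i_0,\dots,i_p=i_0)$,
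$$\sum_{h=1}^p[\pi_{i_h}-\pi_{i_{h-1}}]_3=\frac{3p}{2}.\tag{4}$$
Components can be tested separately, so assume that the graph is connected. Orient all edges from one side of the bipartition to the other, with bounds $[1,2]$ and $T=3$. The integral points of $X$ are the tensions of the proper colourings.

Half of the arcs of a cycle $\gamma$ are backward, so the left side of (4) equals $3p/2+\gamma^tx$. Thus the graph is 3-mixing if and only if $P_{\mathrm{IP}}=X_0$. The point $x^*:=\frac32\mathbf 1$ lies in $X_0$, and $X$ is symmetric about $x^*$.

If $P_{\mathrm{IP}}=X_0$, then this integer face is a face of $Q$, and $x^*\pm v\in Q$ implies $\Gamma v=0$. Otherwise, some $x\in X$ has $\Gamma x\ne0$, and $v:=x-x^*$ satisfies $x^*\pm v\in Q$ and $\Gamma v\ne0$. The two cases are distinguished by $\mu$ linear programs, which maximize the entries of $\Gamma v$ subject to $x^*\pm v\in Q$. ◀

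## 5 Conclusion

The vertex theorem of Lindner and Liebchen is the zero-dimensional case of a statement governed by planarity. Flip inequalities preserve an integer face whenever contracting its tight arcs leaves a planar graph. This covers dimension at most three on all networks and all dimensions on planar networks, and neither range can be enlarged. With additional variables, every fixed dimension can be reached in polynomial size.

Like $P_{\mathrm{flip}}$, the relaxations $Q_k$ may have further fractional vertices, and we make no claim about the quality of their dual bounds. We leave open whether, on planar networks, a linear program of size polynomial in $m$ and $\log T$ can preserve the integer faces of all dimensions.

## A Appendix

**Proof of Lemma 4.** (a) A small step from $x$ in a direction of $L(x)$ respects the bounds and keeps $z$ fixed, so it stays in $X$. The other inclusions follow from $P_{\mathrm{IP}}\subseteq P\subseteq P_{\mathrm{LP}}$. Since $z$ is integral at $x$, the smallest face containing $x$ is an integer face exactly if $\Gamma$ vanishes on $\operatorname{lin}(P,x)$. This means $\operatorname{lin}(P,x)=L(x)$, a space of dimension $\operatorname{ord}(x)$.

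(b) A face of $P$ meets $P_{\mathrm{IP}}$ in a face of $P_{\mathrm{IP}}$, and an integer face equals this intersection.

(c) Necessity is clear. Suppose that the two spaces are equal. By (a), applied to $P_{\mathrm{IP}}$, both equal $L(x)$. By (a) and (b), the smallest face of $P$ containing $x$ is then a face of $P_{\mathrm{IP}}$. It has $x$ in its relative interior, so it is the given face. ◀

**Verification of Example 14.** Up to sign, the non-zero oriented cycles are $a+b+c$, $c+d$ and $a+b-d$. The flip inequalities of the first for $F=\{b\}$ and $F=\{b,c\}$ are
$$x_a+x_c\ge4x_b\qquad\text{and}\qquad4x_a\ge x_b+x_c.$$
If both hold with equality, then $x_b=x_a$ and $x_c=3x_a$. For $x\in X$, this gives $5x_a\in5\mathbb Z$ and $0\le x_a\le1$, and $x_d$ is determined by $x_c$. So the face of $P_{\mathrm{IP}}$ defined by these two inequalities is the stated segment.

Let $p=(\frac12,\frac12,\frac32,1)$ be its midpoint. We claim that small changes of $p_d$, in either direction, stay in $P_{\mathrm{flip}}$. Recall that the flip inequalities of $\gamma$ hold for all points within the bounds that satisfy $\gamma^tx\in5\mathbb Z$, and hence on their convex hull.

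- The flip inequalities of $a+b+c$ do not involve $x_d$.
- For $c+d$, the point $(p_c,p_d)$ is the centre of the parallelogram with vertices $(0,0)$, $(1,-1)$, $(3,2)$, $(2,3)$. All four satisfy the bounds and the congruence.
- For $a+b-d$, the point $(p_a,p_b,p_d)$ lies strictly within the bounds and on the plane $x_a+x_b-x_d=0$. The points $(4,1,0)$ and $(0,-3,2)$ satisfy the bounds and the congruence, and they lie on opposite sides of this plane. So $(p_a,p_b,p_d)$ is an interior point of the convex hull.

This proves the claim. Hence $(0,0,0,1)\in\operatorname{lin}(P_{\mathrm{flip}},p)$, and the segment is not a face of $P_{\mathrm{flip}}$. ◀
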